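\documentclass[twoside,12pt]{article}

\usepackage{times,amsmath,amssymb,amsthm,cite}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Il}{I^{\alpha}_{-}}
\newcommand{\Dl}{{_{c}}D^{\alpha}_{-}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\Large\bf Chattering of Minimizers for a Variational Problem
Containing a Riemann--Liouville Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We minimize the $L^2$ norm of the Riemann--Liouville integral of a function
with given initial value and bounded classical derivative. For every order
$0<\alpha<1$ and every long enough interval, we prove that the optimal
fractional integral comes to rest in finite time, after infinitely many
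switchings that accumulate at a geometric rate. In contrast with Fuller's
classical problem, the derivative of the minimizer also oscillates beyond
the accumulation point.
\end{abstract}

\noindent{\bf AMS Subject Classifications:} 26A33; 49K21; 49K30.

\noindent{\bf Keywords:} fractional calculus; calculus of variations;
Fuller's phenomenon.

% ---------------------------------

\section{Introduction}

In 1960 Fuller observed that the solutions of $\int x^2\,dt\to\min$,
$|\ddot x|\le1$, reach the origin in finite time and that $\ddot x$ switches
between $1$ and $-1$ infinitely often on the way \cite{Fuller}. This behavior,
called chattering, is now known to be common for ordinary differential
equations (see, e.g., \cite{CGPT,Kupka,ZB}). For problems with fractional
operators, existence theorems \cite{BOT}, the Pontryagin maximum principle
\cite{BB} and formulas for time-optimal controls \cite{Matychyn} are available.
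However, we know of no proof of chattering for a problem of non-integer order.

The existence theorem of Bourdin, Odzijewicz and Torres \cite{BOT} suggests
where to look. Their Lagrangians contain both the classical derivative
$\dot u$ and the fractional integral $\Il[u]$, which are $1+\alpha$ derivatives
apart, and their admissible set may be any weakly closed set. Let us keep only
the term $\|\Il[u]\|^2$ in the example of \cite[Section~4]{BOT} and impose
$\|\dot u\|\le1$. For $\alpha=0$ the minimizer goes straight to zero and has at
most one corner. For $\alpha=1$ we get Fuller's problem. At which order does
chattering begin? It is not even clear that $\Il[u]$ should come to rest,
since a fractional system does not stay at rest once the control is switched
off \cite{LZ}. We prove that arrival in finite time and chattering occur for
\emph{every} $\alpha\in(0,1)$. We also find an effect that is absent for
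$\alpha=1$: after the arrival, $\dot u$ has to compensate for the memory of the
switchings, and it has no limit from the right.

The classical solution of Fuller's problem rests on a phase plane, which is
not available here. Our main observation is that the switching function,
although defined by nonlocal operators, satisfies the local inequality
$\Psi\Psi^{(4)}<0$ away from its zeros once it is multiplied by a suitable
weight. We exploit it in the spirit of the oscillation theory of Leighton and
Nehari \cite{LN}. Our optimality condition is a two-phase obstacle problem of
order $2+2\alpha$. Problems of that type and of order less than two are treated
in \cite{ALP}, and other oscillatory effects of higher-order fractional
operators are collected in \cite{AJ}.

Section~\ref{sec:pre} lists the standard facts that we need. In
Section~\ref{sec:main} we state the theorem (Section~\ref{ssec:thm}), derive
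the differential inequality (Section~\ref{ssec:ineq}), describe the zeros of
the switching function (Section~\ref{ssec:zeros}), and complete the proof
(Sections~\ref{ssec:arrival} and~\ref{ssec:rate}). Section~\ref{sec:ex} returns
to the example of \cite{BOT}.

% ---------------------------------

\section{Preliminaries}
\label{sec:pre}

Throughout, $0<\alpha<1$ and $\beta:=1-\alpha$. The letters $c$ and $C$ stand
for positive constants that depend only on $\alpha$ and may change from line
to line. We put $y_+^{\lambda}:=y^\lambda$ for $y>0$ and $y_+^\lambda:=0$ for
$y\le0$, and we write $(y)_n:=y(y+1)\cdots(y+n-1)$, $(y)_0:=1$.

On an interval $[a,b]$, the left Riemann--Liouville integral of order
$\gamma>0$ and the left Caputo derivative of order $\alpha$ are
\[
I_-^{\gamma}[f](t):=\frac1{\Gamma(\gamma)}\int_a^t(t-y)^{\gamma-1}f(y)\,dy,
\qquad \Dl[f]:=I_-^{\beta}[\dot f].
\]

\begin{proposition}[see, e.g., \cite{SKM}]
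\label{prop:RL}
The operator $I_-^\gamma$ maps bounded functions to continuous functions. On
$L^2$ it is injective and has norm at most $(b-a)^\gamma/\Gamma(1+\gamma)$.
Moreover, $I_-^{\gamma}I_-^{\gamma'}=I_-^{\gamma+\gamma'}$ and, for $a=0$,
$I_-^\gamma[t^n]=n!\,t^{n+\gamma}/\Gamma(n+1+\gamma)$.
\end{proposition}

We also use Euler's formula
\begin{equation}
\label{eq:euler}
\int_0^\infty\frac{y^{\alpha-1}}{1+y}\,dy
=\int_0^\infty\frac{y^{\beta-1}}{1+y}\,dy=\frac{\pi}{\sin\pi\alpha}.
\end{equation}

% ---------------------------------

\section{Main Results}
\label{sec:main}

Given $u_0\in\R^d\setminus\{0\}$, we minimize
\[
\LL(u)=\int_a^b\|\Il[u]\|^2\,dt
\]
on the set $E$ of all $u\in W^{1,2}(a,b;\R^d)$ with $u(a)=u_0$ and
$\|\dot u\|\le1$ a.e., where $\|\cdot\|$ is the Euclidean norm. A minimizer
exists by \cite[Theorem~3.3]{BOT}, or directly by the Arzel\`a--Ascoli theorem.
It is unique because $E$ is convex and $\Il$ is injective. It takes values in
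$\R u_0$, since the projection onto this line preserves $E$ and does not
increase $\LL$. By scaling, the minimizer is therefore
$t\mapsto u((t-a)/\|u_0\|)\,u_0$, where $T=(b-a)/\|u_0\|$ and $u$ solves the
scalar problem
\begin{equation}
\tag{$P_T$}
\int_0^T\Il[u]^2\,dt\longrightarrow\min,\qquad u(0)=1,\quad|\dot u|\le1 .
\end{equation}

% ---------------------------------

\subsection{A Fuller-type Theorem}
\label{ssec:thm}

The following result describes the solution of $(P_T)$ for all $T>0$.

\begin{theorem}[Fuller's phenomenon of order $1+\alpha$]
\label{thm:main}
For each $\alpha\in(0,1)$ there are a finite number $\kappa>0$, a sequence
$0=t_0<t_1<t_2<\cdots$ converging to $\kappa$, and a function
$u_*:[0,\infty)\to\R$ with the following properties.
\begin{itemize}
\item[(i)] For every $T\ge\kappa$, the solution of $(P_T)$ is the restriction
of $u_*$ to $[0,T]$. One has $\dot u_*=(-1)^{k+1}$ on $(t_k,t_{k+1})$ for all
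$k\ge0$, and $\Il[u_*]=0$ on $[\kappa,\infty)$.
\item[(ii)] For every $T<\kappa$, the solution of $(P_T)$ is piecewise affine,
with slopes $\pm1$ and finitely many corners.
\item[(iii)] There are $0<\rho_1\le\rho_2<1$ such that, for all $k\ge1$,
\[
\rho_1\le\frac{\kappa-t_{k+1}}{\kappa-t_k}\le\rho_2,
\qquad
c\le(-1)^{k+1}\,\frac{\Il[u_*](t_k)}{(\kappa-t_k)^{1+\alpha}}\le C .
\]
\item[(iv)] On $(\kappa,\infty)$ the function $u_*$ is real analytic and
$|\dot u_*|<1$, but $\dot u_*(t)$ has no limit as $t\downarrow\kappa$.
\end{itemize}
\end{theorem}

For $\alpha=1$ the first quotient in (iii) is a constant, close to $0.242$, and
$u_*=0$ on $[\kappa,\infty)$ (see \cite{ZB}). We do not decide whether this
quotient converges when $\alpha<1$.

% ---------------------------------

\subsection{A Differential Inequality for the Switching Function}
\label{ssec:ineq}

Let $u$ be admissible for $(P_T)$. We work with the remaining time $s=T-t$, and
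primes denote derivatives in $s$. Put $v(s):=\dot u(T-s)$ for $0<s<T$ and
$v(s):=0$ for $s\ge T$. Let $\mu:=v(r)\,dr+\delta_T$, a finite measure on
$(0,\infty)$ whose atom accounts for the initial value. For $0\le s\le T$ define
\begin{equation}
\label{eq:x}
x(s):=\Il[u](T-s)=\frac1{\Gamma(1+\alpha)}\int(r-s)_+^\alpha\,\mu(dr),
\end{equation}
\[
\psi:=I_-^{1+\alpha}[x],\qquad \Psi(s):=s^{\beta}\psi(s).
\]
Then $x\in C[0,T]\cap C^1[0,T)$, with
\begin{equation}
\label{eq:dx}
x'(s)=-\frac1{\Gamma(\alpha)}\int(r-s)_+^{-\beta}\,\mu(dr).
\end{equation}
Since $\psi'=\Il[x]$, we also have $\Psi\in C^1[0,T]$, $\Psi(0)=0$ and
\begin{equation}
\label{eq:dPsi}
|\Psi'(s)|\le Cs\|x\|_\infty .
\end{equation}

\begin{lemma}
\label{lem:opt}
An admissible $u$ solves $(P_T)$ if and only if $v\psi=-|\psi|$ a.e.\ on
$(0,T)$. For every admissible $u$ one has $\Psi\in C^2[0,T)$ and, for
$0\le s<T$,
\begin{align}
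\Psi''(s)&=\frac1{\Gamma(\alpha)}\int_0^1\theta(1-\theta)^{-\beta}
\bigl(2x(\theta s)+\theta s\,x'(\theta s)\bigr)\,d\theta,\label{eq:A}\\
x(s)&=\int_0^1\omega(\theta)\Psi''(\theta s)\,d\theta,
\qquad\omega(\theta):=\frac{\theta^{1+\alpha}(1-\theta)^{-\alpha}}{\Gamma(\beta)}.
\label{eq:B}
\end{align}
\end{lemma}

\begin{proof}
If $\tilde u$ is another admissible function, Fubini's theorem gives
\[
\LL(\tilde u)=\LL(u)+2\int_0^T\psi\,(\tilde v-v)\,ds+\int_0^T(\tilde x-x)^2\,ds .
\]
By convexity, $u$ is optimal exactly when the middle term is nonnegative for
all $|\tilde v|\le1$. This is the first assertion.

The linear map $x\mapsto\Psi$ sends $s^n$ to $n!\,s^{n+2}/\Gamma(n+2+\alpha)$,
so \eqref{eq:A} and \eqref{eq:B} hold for polynomials by the Beta integral.
Approximating $x$ by polynomials in $C^1[0,S]$, $S<T$, we obtain the regularity
of $\Psi$ and both formulas.
\end{proof}

We now compute $\Psi^{(4)}$. We have $\Psi(s)=\int G(s,r)\,\mu(dr)$, where
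\[
G(s,r):=\frac{s^\beta}{\Gamma(1+\alpha)^2}
\int_0^{\min(s,r)}(s-y)^\alpha(r-y)^\alpha\,dy .
\]
Expand the factor containing $\max(s,r)$ by the binomial series. This gives
\begin{equation}
\label{eq:G}
G(s,r)=\sum_{n\ge0}g_ns^{n+2}r^{\alpha-n}\ \ (s<r),\qquad
G(s,r)=\sum_{n\ge0}g_ns^{1-n}r^{n+1+\alpha}\ \ (s>r),
\end{equation}
with $g_n:=(-\alpha)_n/\bigl(\Gamma(1+\alpha)\Gamma(n+2+\alpha)\bigr)$. Note
that $g_n<0$ for $n\ge1$. Thanks to the weight $s^\beta$, four derivatives in
$s$ annihilate the terms $n=0,1$ of both series. Hence
$K:=-\partial_s^4G$ is given off the diagonal by
\begin{equation}
\label{eq:K}
K(s,r)=\sum_{n\ge2}\lambda_ns^{n-2}r^{\alpha-n}\ \ (s<r),\qquad
K(s,r)=\sum_{n\ge2}\lambda_ns^{-n-3}r^{n+1+\alpha}\ \ (s>r),
\end{equation}
where $\lambda_n:=(n-1)n(n+1)(n+2)|g_n|$. In particular $K>0$, and
$K(s,r)-\lambda_2r^{-1-\beta}$ is positive and decreasing in $r\in(s,\infty)$.

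For $\e=\pm1$ we introduce on $(0,\infty)$ the function and the measure
\[
w_\e:=1-\e v\in[0,2],\qquad \nu_\e:=dr-\e\mu=w_\e\,dr-\e\delta_T .
\]

\begin{lemma}
\label{lem:four}
If $v=\e\in\{-1,1\}$ a.e.\ on an open interval $J\subset(0,T)$, then $\Psi$ is
smooth on $J$ and
\[
\e\Psi^{(4)}(s)=\int K(s,r)\,\nu_\e(dr),\qquad s\in J.
\]
\end{lemma}

\begin{proof}
For the Lebesgue measure on $(0,S)$, the right-hand side of \eqref{eq:x} is
$(S-s)^{1+\alpha}/\Gamma(2+\alpha)$. Expanding it in powers of $s$ and applying
the map $x\mapsto\Psi$, we get
\begin{equation}
\label{eq:const}
\int_0^SG(s,r)\,dr=\sum_{n\ge0}\frac{g_n}{1+\alpha-n}\,s^{n+2}S^{1+\alpha-n},
\qquad s<S .
\end{equation}
By \eqref{eq:K}, the fourth derivative of this function is
$\int_S^\infty K(s,r)\,dr$. The measure $\mu_1:=\mu-\e\mathbf 1_{(0,T)}dr$
vanishes on $J$, so its contribution to $\Psi$ can be differentiated there
under the integral sign. Therefore
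$\Psi^{(4)}(s)=\e\int_T^\infty K(s,r)\,dr-\int K(s,r)\,\mu_1(dr)$, as claimed.
\end{proof}

The measure $\nu_{-1}$ is nonnegative, but $\nu_1$ has a negative atom. To
absorb it, note that $u(T-s)\le T-s$ is equivalent to $\int_s^Tw_1\,dr\ge1$.
Thus, for $0\le s<T$ and every nonnegative nonincreasing $\varphi$ on
$(s,\infty)$,
\begin{equation}
\label{eq:pos}
\int_{(s,\infty)}\varphi\,d\nu_\e\ge\int_T^\infty\varphi\,dr
\qquad\text{if }\e=-1\text{ or }u(T-s)\le T-s .
\end{equation}

% ---------------------------------

\subsection{Zeros of the Switching Function}
\label{ssec:zeros}

We start with an elementary fact about one interval between consecutive zeros.

\begin{lemma}
\label{lem:arc}
Let $f\in C^2[0,h]\cap C^4(0,h)$ vanish exactly at $0$ and $h$. Assume that
$f'(0)f''(0)\ge0$ and $\sgn(f)f^{(4)}\le-m<0$ on $(0,h)$. Then
$f'(h)f''(h)>0$ and
\[
|f'(h)|\ge2|f'(0)|+\frac{mh^3}{24},\qquad
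h|f''(h)|\ge3|f'(h)|,\qquad \max_{[0,h]}|f'|=|f'(h)| .
\]
\end{lemma}

\begin{proof}
We may suppose $f>0$ on $(0,h)$. Put $g:=f''$ and $p:=-f'(h)$. We have
$g(0)\ge0$: by hypothesis if $f'(0)>0$, and by positivity of $f$ if $f'(0)=0$.
As $g(r)+mr^2/2$ is concave, the functions $g(r)/r+mr/2$ and $g(r)/r$ are
nonincreasing. Taylor's formula gives
\[
hf'(0)=-\int_0^h(h-r)g(r)\,dr,\qquad hp=-\int_0^hrg(r)\,dr .
\]
The function $r(2h-3r)$ has integral zero on $(0,h)$ and changes sign once,
from positive to negative. Its integral against a nonincreasing function is
therefore nonnegative, and
\[
h\bigl(p-2f'(0)\bigr)=\int_0^hr(2h-3r)\frac{g(r)}{r}\,dr
\ge-\frac m2\int_0^hr^2(2h-3r)\,dr=\frac{mh^4}{24}.
\]
Next, $g(r)\ge rg(h)/h$ yields $-hg(h)\ge3p>0$.

Finally, let $r_0:=\inf\{r:g(r)<0\}<h$. Then $f'$ is nondecreasing on
$[0,r_0]$, while on $[r_0,h]$ it is nonincreasing and concave. Hence
$\min f'=-p$ and $\max f'=f'(r_0)$. Moreover,
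$0\ge\int_{r_0}^hf'\,dr\ge(h-r_0)(f'(r_0)-p)/2$, so $f'(r_0)\le p$.
\end{proof}

From now on $u$ is the solution of $(P_T)$. We call \emph{arcs} the connected
components of $\{s\in(0,T):\Psi(s)\ne0\}$. On an arc, $v=-\sgn\Psi$ by
Lemma~\ref{lem:opt}. Since $\Psi\not\equiv0$, we may define
\[
\sigma_*:=\inf\{s:\Psi(s)\ne0\}\in[0,T).
\]

\begin{lemma}
\label{lem:chain}
Let $\sigma\in(\sigma_*,T)$ be a zero of $\Psi$, and suppose that
$\sgn(\Psi)\Psi^{(4)}\le-m<0$ on all arcs contained in $(0,\sigma)$. Then
Lemma~\ref{lem:arc} applies to $\Psi$ on each of these arcs, and they form a
finite or infinite chain of adjacent intervals descending from $\sigma$ to
$\sigma_*$. Furthermore,
\begin{equation}
\label{eq:chain}
|\Psi'(\sigma)|\ge c\,m\,(\sigma-\sigma_*)^3,\qquad
\frac{\sigma\,x(\sigma)}{\Psi'(\sigma)}\ge c .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\Psi'\Psi''<0$ at some zero in $[0,\sigma]$. This zero is simple,
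hence positive, and it is the right end of an arc. Apply Lemma~\ref{lem:arc} to
that arc with the orientation reversed. At its left end we find again
$\Psi'\Psi''<0$, and $|\Psi'|$ is at least twice as large. Repeating the
argument contradicts the boundedness of $\Psi'$. So $\Psi'\Psi''\ge0$ at all
zeros in $[0,\sigma]$, and Lemma~\ref{lem:arc} applies to every arc in
$(0,\sigma)$.

In particular, the right end of such an arc is a simple zero. Unless it equals
$\sigma$, it is the left end of another arc, across which $|\Psi'|$ at least
doubles. Starting from any arc, we thus reach $\sigma$ in finitely many steps.
This gives the chain, and also $|\Psi'|\le|\Psi'(\sigma)|$ on $[0,\sigma]$. The
$j$th arc below $\sigma$ has length at most
$(24\cdot2^{1-j}|\Psi'(\sigma)|/m)^{1/3}$. Summing over $j\ge1$ proves the
first inequality.

The function $\eta(\theta):=1-\Psi'(\theta\sigma)/\Psi'(\sigma)$ takes values
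in $[0,2]$ and has integral $1$ on $(0,1)$, so
$\int_{1/4}^1\eta\,d\theta\ge1/2$. Also $\eta(\theta)=O(1-\theta)$. Integrating
by parts in \eqref{eq:B} and using
$\omega'(\theta)\ge\theta^\alpha/\Gamma(\beta)$, we obtain
$\sigma x(\sigma)/\Psi'(\sigma)=\int_0^1\omega'\eta\,d\theta\ge c$.
\end{proof}

We can now show that the negative atom of $\nu_1$ does no harm.

\begin{proposition}
\label{prop:zeros}
On every arc,
\begin{equation}
\label{eq:key}
\sgn(\Psi)\,\Psi^{(4)}\le-\frac{\lambda_2}{\beta}\,T^{-\beta}.
\end{equation}
The zeros of $\Psi$ in $(\sigma_*,T)$ are simple and form a sequence
$s_1>s_2>\cdots$, which is finite (possibly empty) or tends to $\sigma_*$. On
the arc ending at $T$ one has $v=-1$, and $u(T-s_k)\le T-s_k$ for all $k\ge1$.
\end{proposition}

\begin{proof}
The function $u(t)-t$ is nonincreasing, and $u(T-s)-(T-s)$ is constant on every
arc where $\Psi<0$. Call such an arc \emph{bad} if this constant is positive.
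On any arc that is not bad, Lemma~\ref{lem:four} and \eqref{eq:pos} give
\[
-\sgn(\Psi)\Psi^{(4)}(s)\ge\int_T^\infty K(s,r)\,dr
\ge\lambda_2\int_T^\infty r^{-1-\beta}\,dr,
\]
which is \eqref{eq:key}.

Assume that bad arcs exist, and let $\sigma$ be the infimum of their union.
Then $\Psi(\sigma)=0$ and $\Psi'(\sigma)\le0$. Moreover $u(t)>t$ on
$[0,T-\sigma)$, so $x>0$ on $[\sigma,T)$. If $\sigma=0$, this gives $\Psi>0$ on
$(0,T)$. If $0<\sigma\le\sigma_*$, then $x(\sigma)=0$ by \eqref{eq:B}. If
$\sigma>\sigma_*$, then Lemma~\ref{lem:chain} applies and gives $x(\sigma)<0$.
Each case is contradictory, so no arc is bad.

Lemma~\ref{lem:chain} now applies at every zero in $(\sigma_*,T)$. As $|\Psi'|$
is bounded and at least doubles from one zero to the next larger one, there are
only finitely many zeros above a given one. This yields the sequence $(s_k)$.
On the arc ending at $T$ we have $\Psi>0$, since otherwise $u(0)=1$ would make
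that arc bad. Finally, each $s_k$ is an end of an arc where $\Psi<0$, and that
arc is not bad.
\end{proof}

% ---------------------------------

\subsection{Arrival in Finite Time}
\label{ssec:arrival}

The next lemma says that, once $\Il[u]$ and its derivative vanish, an
admissible control keeps them at zero. It uses the kernel
\[
R(z,r):=\frac{\sin\pi\alpha}{\pi}\,\frac{z^\beta r^{-\beta}}{z+r},\qquad z,r>0,
\]
which is classical in the theory of Abel's equation. By \eqref{eq:euler},
$\int_0^\infty R(z,r)\,dr=1$.

\begin{lemma}
\label{lem:ext}
Suppose that the solution of $(P_T)$ satisfies $x(0)=x'(0)=0$. Extend it
continuously to $[0,\infty)$ by
\begin{equation}
\label{eq:ext}
\dot u(T+z):=\int R(z,r)\,\mu(dr),\qquad z>0 .
\end{equation}
Then on $(T,\infty)$ the function $u$ is real analytic, $|\dot u|<1$ and
$\Il[u]=0$. Moreover, $u$ solves $(P_{T'})$ for all $T'\ge T$.
\end{lemma}

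\begin{proof}
Analyticity is clear, as $r^{-\beta}\mu(dr)$ is a finite measure. We have
$u(T)\le T$, since otherwise $u>0$ on $[0,T]$ and $x(0)>0$. By \eqref{eq:pos}
with $s=0$,
\[
1-\e\dot u(T+z)=\int R(z,r)\,\nu_\e(dr)>0,\qquad\e=\pm1 .
\]
Put $\zeta:=r/(z+r)$. The substitution $\xi=y/(z-y)$ and \eqref{eq:euler} give
\[
\int_0^z\frac{(z-y)^{-\beta}y^\beta}{y+r}\,dy
=\int_0^\infty\xi^{\beta-1}\Bigl(\frac1{1+\xi}-\frac{\zeta}{\zeta+\xi}\Bigr)d\xi
=\frac{\pi(1-\zeta^\beta)}{\sin\pi\alpha}.
\]
That is, $\int_0^z(z-y)^{-\beta}R(y,r)\,dy=r^{-\beta}-(z+r)^{-\beta}$. Hence
\begin{align*}
\Gamma(\alpha)\frac{d}{dz}\Il[u](T+z)
&=\int(z+r)^{-\beta}\mu(dr)+\int_0^z(z-y)^{-\beta}\dot u(T+y)\,dy\\
&=\int r^{-\beta}\mu(dr)=-\Gamma(\alpha)x'(0)=0 .
\end{align*}
As $x(0)=0$, we get $\Il[u]=0$ on $[T,\infty)$. For the horizon $T'$, the
function $\psi$ therefore vanishes on $[0,T'-T]$, and on $[T'-T,T']$ the pair
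$(v,\psi)$ is a translate of the original one. Lemma~\ref{lem:opt} gives
optimality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (i) and (ii)]
We first show that $\sigma_*>0$ when $T$ is large. Comparison with $(1-t)_+$
and Proposition~\ref{prop:RL} give $\LL(u)\le CT^{2\alpha}$. So the functions
$\theta\mapsto T^{-1-\alpha}x(T\theta)$ tend to zero in $L^2(0,1)$ as
$T\to\infty$. They are equicontinuous for $T\ge1$ by \eqref{eq:x}, and thus
\[
\|x\|_\infty=o(T^{1+\alpha}).
\]
Let $\ell$ be the length of the arc ending at $T$. Then $u(t)=1-t$ on
$[0,\ell]$, and
\begin{equation}
\label{eq:line}
\Il[1-t]=\frac{t^\alpha}{\Gamma(1+\alpha)}\Bigl(1-\frac{t}{1+\alpha}\Bigr).
\end{equation}
Hence $\ell=o(T)$. If $s_1$ exists, then \eqref{eq:chain}, \eqref{eq:key} and
\eqref{eq:dPsi} give
$(s_1-\sigma_*)^3\le CT^{1+\beta}\|x\|_\infty=o(T^3)$. In all cases
$T-\sigma_*=o(T)$, as required.

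Fix $T$ with $\sigma_*>0$ and put $\kappa:=T-\sigma_*$. By \eqref{eq:B}, $x=0$
on $[0,\sigma_*]$. Restricting $u$ to $[0,\kappa]$ therefore only translates
$v$, $x$ and $\psi$ by $\sigma_*$. By Lemma~\ref{lem:opt} the restriction solves
$(P_\kappa)$, and for that problem
\begin{equation}
\label{eq:kappa}
\sigma_*=0,\qquad x(0)=x'(0)=0 .
\end{equation}
Let $u_*$ be its extension from Lemma~\ref{lem:ext}.

Suppose that $(P_\kappa)$ has finitely many arcs. Then one of them is of the
form $(0,\delta)$, and $v$ is constant on it. By \eqref{eq:x} and
\eqref{eq:kappa}, $x$ is smooth on $[0,\delta)$ and $x(s)=O(s^2)$. By
\eqref{eq:A}, $\Psi$ is smooth on $[0,\delta)$ and $\Psi(s)=O(s^4)$. Since
$\Psi^{(4)}$ has constant sign on $(0,\delta)$, Taylor's formula shows that
$\Psi$ has the same sign. This contradicts \eqref{eq:key}. So $(s_k)$ is
infinite and tends to $0$, and (i) holds with $t_k:=\kappa-s_k$, $k\ge1$.

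Now let $T<\kappa$. If (ii) fails, then by Proposition~\ref{prop:zeros} the
zeros of $\psi$ accumulate at $0$. So do those of $x$, whence $x(0)=x'(0)=0$.
By Lemma~\ref{lem:ext} and uniqueness, $\Il[u_*]=0$ on $[T,\kappa]$. This
contradicts $\sigma_*=0$ in \eqref{eq:kappa}.
\end{proof}

% ---------------------------------

\subsection{Rate of Accumulation of the Corners}
\label{ssec:rate}

In this section $T=\kappa$. For $k\ge1$ put $h_k:=s_k-s_{k+1}$,
$p_k:=|\Psi'(s_k)|$ and $q_k:=|\Psi''(s_k)|$. By Lemma~\ref{lem:arc},
\begin{equation}
\label{eq:pq}
q_kh_k\ge3p_k\ge6p_{k+1}.
\end{equation}
We must exclude that one of the two slopes becomes rare at small scales. The
presence of the slope $-\e$ above and below the scale $s$ is measured by
\[
A_\e(s):=s^\beta\int_s^\infty r^{-1-\beta}w_\e\,dr,\qquad
B_\e(s):=s^{-\alpha}\int_0^sr^{\alpha-1}w_\e\,dr,
\]
\[
W_\e(s):=A_\e(s)+B_\e(s)
=\int_0^\infty\min\bigl\{(r/s)^\alpha,(s/r)^\beta\bigr\}\,w_\e\,\frac{dr}{r}.
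\]
The definitions show that $A_1+A_{-1}=2/\beta$, that $B_\e\le2/\alpha$, and that
$A_\e(s)\ge cs^\beta$ for $s\le\kappa$. They also show that $s^\alpha W_\e(s)$
is nondecreasing and that
\begin{equation}
\label{eq:harnack}
W_\e(s')\le\max\{s/s',s'/s\}\,W_\e(s),\qquad s,s'>0.
\end{equation}

\begin{lemma}
\label{lem:est}
For $k\ge1$ and $\e=\pm1$,
\begin{itemize}
\item[(a)] $p_k\ge c\,s_k^{2+\alpha}\min\{A_1(s_k),A_{-1}(s_k)\}$;
\item[(b)] $|x(s_k)|+q_k\le Cs_k^{1+\alpha}W_\e(s_k)^\alpha$;
\item[(c)] $A_\e(s_k)\le CB_\e(s_k)$.
\end{itemize}
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:zeros}, \eqref{eq:pos} holds at $s=s_k$ for both
signs. Thus $\int_{(s_k,\infty)}r^{-1-\beta}d\nu_\e\ge\kappa^{-\beta}/\beta$.
This integral differs from $s_k^{-\beta}A_\e(s_k)$ by $\pm\kappa^{-1-\beta}$, so
\begin{equation}
\label{eq:tail}
\int_{(s_k,\infty)}r^{-1-\beta}\,d\nu_\e\ge c\,s_k^{-\beta}A_\e(s_k).
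\end{equation}

(a) Let $s<s_k$ lie on an arc where $v=\e$. We use Lemma~\ref{lem:four}, then
\eqref{eq:pos} for the function $K(s,r)-\lambda_2r^{-1-\beta}$, and then
\eqref{eq:tail}:
\[
\e\Psi^{(4)}(s)\ge\int_{(s_k,\infty)}K(s,r)\,\nu_\e(dr)
\ge c\,s_k^{-\beta}A_\e(s_k).
\]
Now apply \eqref{eq:chain} with $\sigma=s_k$ and $\sigma_*=0$.

(b) Let $0<s\le s_1$ and $N(r):=r^{-\beta}-(r-s)_+^{-\beta}$. Then
$\int_0^\infty N\,dr=0$. By \eqref{eq:dx} and $x'(0)=0$,
\[
\Gamma(\alpha)x'(s)=\int N\,d\mu=N(\kappa)-\e\int_0^\infty Nw_\e\,dr .
\]
Here $|N(\kappa)|\le Cs\le Cs^\alpha A_\e(s)$, and $|N(r)|\le Csr^{-1-\beta}$
for $r\ge2s$. Consequently,
\[
|x'(s)|\le Cs^\alpha W_\e(s)+C\int_s^{2s}(r-s)^{-\beta}w_\e\,dr .
\]
Since $0\le w_\e\le2$, the last integral is at most
$\frac2\alpha\bigl(\frac12\int_s^{2s}w_\e\,dr\bigr)^\alpha\le C(sW_\e(s))^\alpha$.
As $W_\e$ is bounded, we obtain $|x'(s)|\le C(sW_\e(s))^\alpha$. The right-hand
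side is nondecreasing in $s$, so (b) follows from $x(0)=0$ and \eqref{eq:A}.

(c) Put $\Omega(s,r):=G(s,r)-g_0s^2r^\alpha-g_1s^3r^{\alpha-1}$. By
\eqref{eq:kappa}, the functions $r^\alpha$ and $r^{\alpha-1}$ have zero
$\mu$-integral, so $\Psi(s)=\int\Omega(s,r)\,\mu(dr)$. Letting $S\to\infty$ in
\eqref{eq:const} gives $\int_0^\infty\Omega(s,r)\,dr=0$. Therefore
\[
\int\Omega(s_k,r)\,\nu_\e(dr)=0 .
\]
For $r<s$ we have $|\Omega(s,r)|\le Cs^3r^{\alpha-1}$, so the integral over
$(0,s_k)$ is at most $Cs_k^{3+\alpha}B_\e(s_k)$. For $r>s$, the function
$-\Omega(s,r)-|g_2|s^4r^{-1-\beta}$ is positive and decreasing by \eqref{eq:G}.
By \eqref{eq:pos} and \eqref{eq:tail}, the integral over $(s_k,\infty)$ is
at most $-cs_k^{3+\alpha}A_\e(s_k)$. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (iii) and (iv)]
We claim that
\begin{equation}
\label{eq:W}
W_\e(s_k)\ge c\qquad\text{for all }k\ge1\text{ and }\e=\pm1 .
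\end{equation}
The slopes alternate and $W_\e(s_1)>0$. So it suffices to bound $W_\e$ from
below at both ends of each arc $(s_{k+1},s_k)$, $k\ge1$, on which $w_\e=2$. If
$s_{k+1}\le s_k/2$, this follows from the definition of $W_\e$. Suppose
$s_{k+1}>s_k/2$. By \eqref{eq:harnack} it is enough to treat one end, so we are
done if $A_\e(s_{k+1})\ge1/\beta$. In the remaining case,
\[
\min\{A_1(s_{k+1}),A_{-1}(s_{k+1})\}=A_\e(s_{k+1})\ge c\,h_k/s_k .
\]
Then Lemma~\ref{lem:est}(a), (b) and \eqref{eq:pq} give
\[
Cs_k^{1+\alpha}W_\e(s_k)^\alpha\,h_k\ge q_kh_k\ge6p_{k+1}
\ge c\,s_k^{1+\alpha}h_k,
\]
which proves \eqref{eq:W}.

By \eqref{eq:W} and Lemma~\ref{lem:est}(c), $B_\e(s_k)\ge c$. For the sign $\e$
with $w_\e=0$ on $(s_{k+1},s_k)$ we also have
$B_\e(s_k)\le\frac2\alpha(s_{k+1}/s_k)^\alpha$. Hence $s_{k+1}/s_k\ge\rho_1>0$.

With \eqref{eq:harnack} and \eqref{eq:W}, this gives $W_\e\ge c$ on all of
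$(0,s_1]$. For $M>1$ and $s\le s_1/M$ it follows that
\[
c\le W_\e(Ms)\le M^{-\alpha}B_\e(s)+M^\beta A_\e(s)
\le\frac{2}{\alpha}M^{-\alpha}+M^\beta A_\e(s).
\]
Fixing $M$ large, we get $A_\e(s_k)\ge c$ for all large $k$, and then for all
$k\ge1$ by positivity. Lemma~\ref{lem:est} now yields
\[
p_k\ge c\,s_k^{2+\alpha},\qquad |x(s_k)|+q_k\le Cs_k^{1+\alpha}.
\]
By \eqref{eq:pq}, $h_k\ge cs_k$, that is, $s_{k+1}/s_k\le\rho_2<1$. Since
$\sgn\Psi'(s_k)=(-1)^{k+1}$, the second inequality in \eqref{eq:chain} gives
$(-1)^{k+1}x(s_k)\ge cp_k/s_k\ge cs_k^{1+\alpha}$. This proves (iii).

The first two assertions of (iv) are contained in Lemma~\ref{lem:ext}. Suppose
that $\dot u_*(t)\to l$ as $t\downarrow\kappa$. Along a subsequence of even
indices $k$, the functions $r\mapsto v(s_kr)$ converge weakly-$*$ in
$L^\infty(0,\infty)$ to some $v_\infty$. By (iii), $v_\infty=-1$ on
$(\rho_2,1)$ and $v_\infty=1$ on $(1,1/\rho_2)$. On the other hand,
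\eqref{eq:ext} gives
\[
\dot u_*(\kappa+s_kz)=\int_0^\infty R(z,r)\,v(s_kr)\,dr+R(s_kz,\kappa),
\]
and the last term tends to zero. In the limit we obtain
\[
\int_0^\infty\frac{r^{-\beta}(v_\infty(r)-l)}{z+r}\,dr=0
\qquad\text{for all }z>0 .
\]
The left-hand side is the twice iterated Laplace transform of
$r^{-\beta}(v_\infty-l)$. By injectivity of the Laplace transform,
$v_\infty=l$ a.e., which is a contradiction.
\end{proof}

% ---------------------------------

\section{An Illustrative Example}
\label{sec:ex}

Let us restore the other three terms of the example in \cite{BOT}, with a
weight $\tau>0$:
\begin{equation}
\label{eq:ex}
\begin{gathered}
\int_0^T\Il[u]^2+\tau\bigl(u^2+\dot u^2+\Dl[u]^2\bigr)\,dt\longrightarrow\min,\\
u(0)=1,\qquad|\dot u|\le1 .
\end{gathered}
\end{equation}
The functional is continuous and strictly convex on a bounded, closed and
convex subset of $W^{1,2}$, so it has a unique minimizer $u_\tau$. The
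expression in parentheses is uniformly bounded on the admissible set, whence
$\LL(u_\tau)\le\min\LL+O(\tau)$. By compactness and uniqueness, $u_\tau$
converges uniformly to the solution of $(P_T)$ as $\tau\to0$.

By \eqref{eq:line}, the function $1-t$ has $\psi\ge0$ if $T\le1+\alpha$, and
$\psi(s)<0$ for small $s>0$ if $T>1+\alpha$. According to Lemma~\ref{lem:opt},
it solves $(P_T)$ exactly when $T\le1+\alpha$. In particular
$\kappa>1+\alpha$. For $1+\alpha<T<\kappa$, the limit of $u_\tau$ is a broken
line with a finite, nonzero number of corners.

For $T>\kappa$ the limit is $u_*$. Let $0<\delta<\min\{\kappa,T-\kappa\}$. By
Theorem~\ref{thm:main}, $\dot u_*$ has infinite variation on
$(\kappa-\delta,\kappa)$ and also on $(\kappa,\kappa+\delta)$. The variation is
lower semicontinuous under convergence of distributions. Hence, for every
$\alpha\in(0,1)$, the variation of $\dot u_\tau$ on each of these two intervals
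tends to infinity as $\tau\to0$.

% ---------------------------------

\end{document}
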